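# Learning rates of $l^q$ coefficient regularization for individual regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several results say that the generalization capability of $l^q$ coefficient regularization does not depend on $q$. They concern the worst case over a smoothness class. We determine the polynomial learning rate of each individual regression function, for all $0<q<\infty$, even when an oracle tunes the parameters. For a Matérn kernel, and for rates below a limit set by the order of the kernel, the functions learned at a given rate form a Besov class whose integrability index is an explicit function of $q$. In this range, lowering $q$ never lowers the learning exponent of any function. It raises the exponent strictly for functions as simple as the indicator of a disc, where every nonconvex choice $q<1$ beats every convex choice by a power of the sample size. For the Gaussian kernel the opposite holds: the exponent of every regression function is independent of $q$ and is fixed by its Sobolev smoothness. No other shrinkage or selection rule with a single width and polynomially bounded coefficients improves this exponent.

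## I. INTRODUCTION

A kernel method turns samples $\mathbf z=(x_i,y_i)_{i=1}^m$ into a linear combination of kernel functions centered at the inputs. Wu and Zhou [1] proposed to work directly in this sample dependent hypothesis space and to penalize the coefficients. The resulting $l^q$ regularizer is $f_{\mathbf z,\lambda,q}=v_a$, where

$$
v_a=\sum_{i=1}^m a_iK(\cdot-x_i),\qquad a\in\arg\min_{b\in\mathbf R^m}\Big\{\frac1m\sum_{i=1}^m(v_b(x_i)-y_i)^2+\lambda\sum_{i=1}^m|b_i|^q\Big\}.\tag{1}
$$

### A. Problem setting

For $q=2$, problem (1) is a linear system. For $q=1$ it is a convex program with sparse solutions, and for $q<1$ it is nonconvex. One would like to know whether the harder problems yield better predictions.

Lin, Zeng, Fang and Xu [2] showed that, with the Gaussian kernel, all $q$ give the same almost optimal rate over a Hölder class. They suggested that $q$ might therefore be chosen on grounds other than generalization. A worst case rate, however, only describes the hardest members of a class, and these are rough everywhere. A sparse method should have its advantage on functions that are rough in few places. We therefore ask:

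*Given a kernel and one regression function, what is the best learning rate of (1), and how does it change with $q$?*

### B. Related work and our contribution

Worst case rates independent of $q$ are known for powers of the Hilbert space norm [3], and for (1) with a specially constructed kernel [4], needlet kernels [5] and the Gaussian kernel [2]. Upper bounds for (1) with general kernels were given in [6] for $q=1$ and in [7] for $q\le1$. The recent paper [8] studies representer theorems for these penalties and compares them numerically. These works do not identify the rate of a given function.

We do so for two standard kernel families, by proving upper bounds together with their converses. For Matérn kernels the rate depends on $q$ through an explicit formula. For the Gaussian kernel, the conclusion of [2] holds function by function.

### C. Organization

Section II states and discusses the two main theorems. Sections III and IV prove them.

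## II. GENERALIZATION CAPABILITIES FOR INDIVIDUAL FUNCTIONS

### A. The statistical setting

Let $X$ be the torus $\mathbf T^d=\mathbf R^d/\mathbf Z^d$ or the cube $[0,1]^d$. The samples are drawn independently from a fixed distribution $\rho$ on $X\times[-M,M]$. Throughout, we assume that

- the marginal $\rho_X$ has a density bounded above and away from zero;
- $\operatorname{Var}(y\mid x)\ge c_0>0$ for all $x$.

Let $f_\rho(x)=\mathbf E(y\mid x)$, let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$, and let $\pi_M$ denote clipping to $[-M,M]$. The excess generalization error of a clipped estimator is $\|\pi_Mv-f_\rho\|_\rho^2$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. We write $B^r_p$ for the Besov space $B^r_{p,\infty}(X)$ of functions with smoothness $r$ in $L^p$.

On the torus we use the periodic Matérn kernel of order $\tau>d$,

$$
K(x)=\sum_{k\in\mathbf Z^d}(1+4\pi^2|k|^2)^{-\tau/2}e^{2\pi ik\cdot x}.
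$$

The case $\tau=d+1$ is the periodized Laplace kernel. Here every $\lambda>0$ is admissible.

On the cube we use the Gaussian kernel $G_\sigma(x)=\exp(-|x|^2/\sigma^2)$. Here every $\sigma>0$ and every $\lambda\ge m^{-A_0}$ are admissible, where $A_0\ge2+q/2$ is an arbitrary constant.

In both cases, put

$$
e_m(q)=\inf\|\pi_Mf_{\mathbf z,\lambda,q}-f_\rho\|_\rho^2 .
$$

The infimum runs over all admissible parameters and all minimizers of (1). It is taken after the sample is drawn, so no tuning rule can do better. The *learning exponent* of $\rho$ is

$$
\beta_q(\rho)=\sup\Big\{\beta\in(0,1):\ \liminf_{m\to\infty}\mathbf P\{e_m(q)\le m^{-\beta}\}>0\Big\},\qquad\sup\emptyset=0 .
$$

### B. Learning rate analysis

For the Matérn kernel define

$$
s=\tau+d\Big(\frac1q-1\Big)_+,\qquad\theta_q=\frac{1/q-1/2}{s},\qquad\frac1{p_q(r)}=\frac12+\theta_qr .
$$

**Theorem 1.** *Let $K$ be the Matérn kernel, $0<q<\infty$ and $0<r<\tau$.*

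*(i) If $f_\rho\in B^r_{p_q(r)}$ and $\lambda=m^{(q-1)_+-\frac{2r+q(s-r)}{2r+d}}$, then w.h.p. every minimizer of (1) satisfies*

$$
\|\pi_Mf_{\mathbf z,\lambda,q}-f_\rho\|_\rho^2\le C(\log m)^Cm^{-\frac{2r}{2r+d}} .
$$

*(ii) Conversely, if $\liminf_m\mathbf P\{e_m(q)\le m^{-\frac{2r}{2r+d}}\}>0$, then $f_\rho\in B^{r'}_{p_q(r')}$ for all $0<r'<r$.*

*Consequently, with $r_q=\sup\{r\in(0,\tau):f_\rho\in B^r_{p_q(r)}\}$,*

$$
\min\Big\{\beta_q(\rho),\frac{2\tau}{2\tau+d}\Big\}=\frac{2r_q}{2r_q+d}.
$$

For the Gaussian kernel, the converse covers many estimators besides (1). Fix $A>0$. We call $v=\sum_{k=1}^ma_kG_\sigma(\cdot-u_k)$, with any $\sigma>0$ and any centers $u_k\in\mathbf R^d$, a *shrinking expansion* if $\sum_k|a_k|\le m^A$ and

$$
a_k\sum_{i=1}^m(y_i-v(x_i))\,G_\sigma(x_i-u_k)\ge0\quad\text{for all }k.\tag{2}
$$

If (2) fails for some $k$, then moving $a_k$ slightly toward zero lowers the empirical error. Hence (2) holds at every local minimizer of penalized least squares, for any penalty that is nondecreasing in each $|a_k|$.

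**Theorem 2.** *Let the kernel be Gaussian, $0<q<\infty$ and $r>0$.*

*(i) If $f_\rho\in B^r_2$, $\sigma=m^{-\frac1{2r+d}}$ and $\lambda=m^{-2-q/2}$, then for each $\varepsilon>0$, w.h.p. every minimizer of (1) satisfies $\|\pi_Mf_{\mathbf z,\lambda,q}-f_\rho\|^2_\rho\le m^{-\frac{2r}{2r+d}+\varepsilon}$.*

*(ii) Conversely, suppose that for all large $m$, with probability bounded away from zero, some shrinking expansion $v$ satisfies $\|\pi_Mv-f_\rho\|^2_\rho\le Cm^{-\frac{2r}{2r+d}}$. Then $f_\rho\in B_2^{r'}$ for all $0<r'<r$.*

*Consequently, with $r_G=\sup\{r>0:f_\rho\in B^r_2\}$,*

$$
\beta_q(\rho)=\frac{2r_G}{2r_G+d}\qquad\text{for every }0<q<\infty,
$$

*where the right side is $1$ if $r_G=\infty$.*

### C. Remarks

*1) $q$ and the learning rate.* As $q$ increases from $0$ to $\infty$, $\theta_q$ decreases strictly from $1/d$ to $-1/(2\tau)$. Since $B^r_p$ grows as $p$ decreases, $r_q$ is nonincreasing in $q$ for every $f_\rho$.

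For example, let $d\ge2$ and let $f_\rho$ be a nonzero multiple of the indicator of a ball inside the unit cube. Then $f_\rho\in B^r_p$ exactly when $r\le1/p$. The Matérn exponent is therefore

$$
\beta_q(\rho)=\frac1{1+d(1-\theta_q)},
$$

which is strictly decreasing on all of $(0,\infty)$. For a disc in the plane the exponents are:

| Kernel | $q\to0$ | $q=1/2$ | $q=1$ | $q=2$ | $q\to\infty$ |
|---|---|---|---|---|---|
| Laplace ($\tau=3$) | $1/2$ | $5/12$ | $3/8$ | $1/3$ | $3/10$ |
| Gaussian | $1/3$ | $1/3$ | $1/3$ | $1/3$ | $1/3$ |

*2) When nonconvexity is necessary.* Let $r<\tau$ and $0<1/p<1/2+r/d$. With the Matérn kernel, all regression functions in $B^r_p$ are learned with at least the minimax exponent $2r/(2r+d)$ if and only if $p\ge p_q(r)$.

For necessity, apply Theorem 1(ii) to a wavelet series with about $2^{j(d-\eta)}$ terms of height $c\,2^{-j(r-\eta/p)}$ at level $j$, where $\eta>0$ is small. This function is bounded and lies in $B^r_p$, but for $p'>p$ its smoothness in $L^{p'}$ is only $r-\eta(1/p-1/p')$.

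In particular, if

$$
\frac12+\frac r{2\tau}<\frac1p<\frac12+\frac rd,
$$

then every $q\ge1$ loses a power of $m$, while every sufficiently small $q$ attains the minimax exponent.

*3) Sparsity and the width.* Condition (2) also holds for least squares on any selected set of centers, as in orthogonal greedy algorithms. It holds for ridge penalties with data dependent weights, as in the relevance vector machine. By Theorem 2, none of these improves the exponent of the $l^2$ regularizer while the width is common to all terms and the coefficients are polynomially bounded. The reason is Proposition 6: a width $\sigma$ costs an error of about $\sigma^{-d}/m$, however the terms are selected.

*4) Scope.* The theorems determine powers of $m$, not logarithmic factors. Theorem 1 concerns global minimizers and does not distinguish exponents above $2\tau/(2\tau+d)$. It is stated on the torus to exclude boundary effects. Theorem 2 does not treat superpolynomially large coefficients.

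### D. Comparisons

*1) Spatial adaptation.* It is classical that nonlinear estimators can beat linear ones on Besov classes with $p<2$; see [9] for wavelets and [10] for splines with total variation penalties. DeVore and Ron [11] developed nonlinear approximation by translates of kernels of finite smoothness. Lemma 4 is a version of their construction, and Proposition 1 adapts their idea of giving each wavelet its own budget of centers. Hangelbroek and Ron [12] obtained nonlinear approximation with Gaussians of varying widths. Theorem 2 shows that shrinking expansions with one width have no such adaptivity.

*2) Converse theorems.* Describing all functions estimated at a given rate is the maxiset approach, developed for thresholding in [13] and for model selection in [14]. For exact data, converse results are known for weighted $l^1$ penalties [15] and for convex penalties [16]. Step 2 of our converse is an interpolation argument of that kind. The additional difficulties here are that the dictionary is random and highly correlated, the penalty may be nonconvex, and $\lambda$ may depend on the noise.

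*3) Other tools.* The adaptive partitions in Proposition 2 are those of Birman and Solomjak [17]. Testing a minimizer against a direction aligned with the noise is related to the lower bounds of [18] for convex penalties. Theorem 2(i) is a mild extension of [2], and its proof follows [2] and [19]. The new content of Theorem 2 is part (ii).

## III. PROOF OF THEOREM 1

### A. Preliminaries

This subsection applies to both domains. Write $f=f_\rho$ and $\xi_i=y_i-f(x_i)$. Let $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ be the inner product and norm of the empirical measure.

We write $U\lesssim U'$ for $U\le CU'$, and $U\preceq U'$ for $U\le C(\log m)^CU'$. Constants may depend on $\rho$ and on fixed parameters, but not on $m$, $\lambda$, $\sigma$, the scale or the coefficients.

Put $\phi(t)=\min(t^2,1)$, so that $\phi(t+t')\le2\phi(t)+2\phi(t')$, and define

$$
D(v)=\int_X\phi(v-f)\,dx,\qquad D_m(v)=\frac1m\sum_i\phi(v(x_i)-f(x_i)).
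$$

Since $f^2\le M^2-c_0$, we have $D(v)\lesssim\|\pi_Mv-f\|_\rho^2$.

Let $\mathcal P_L$ be the polynomials of degree less than $L$, and let $\operatorname{av}_Q$ denote the mean over $Q$. For a dyadic cube $Q$, let $Q^*$ be the concentric cube with three times its side. On $[0,1]^d$ we intersect $Q^*$ with $X$. On the torus we regard functions as periodic. Set

$$
O_Q^2=\inf_{P\in\mathcal P_L}\operatorname{av}_{Q^*}(f-P)^2,\qquad e_Q(v)=\inf_{P\in\mathcal P_L}\sup_{Q^*}|v-P|.
$$

For a dyadic number $h$, let $[t_Q]_h$ be the average of the numbers $t_Q$ over the dyadic cubes of side $h$. Let $g_h$ be the $L^2(dx)$ projection of $f$ onto the functions that belong to $\mathcal P_L$ on each such cube. Then $|g_h|\le C$ and $\operatorname{av}_Q(f-g_h)^2\lesssim O_Q^2$.

We use two standard descriptions of Besov spaces. They hold for bounded $f$, $0<p<\infty$ and $d(1/p-1/2)_+<r<L$. The first, by local oscillations [20, Section 3.5], is

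$$
f\in B^r_p\iff[O_Q^p]_h\lesssim h^{rp}\ \text{ for all dyadic }h.\tag{3}
$$

On the cube we need only the implication from right to left for $p=2$, which is immediate from the definition by differences.

For the second, on the torus, expand $f=\sum_Ic_I\psi_I$ in the periodic Meyer basis. We normalize by $\|\psi_I\|_2^2=2^{-jd}$ at level $j$ and include the constant function in level $0$. Then $|c_I|\le C$, and [21]

$$
f\in B^r_p\iff2^{-jd}\sum_{I\text{ of level }j}|c_I|^p\lesssim2^{-jrp}\ \text{ for all }j.\tag{4}
$$

By Chernoff's inequality there is a dyadic $h_0\asymp(\log m/m)^{1/d}$ such that, w.h.p.,

$$
\text{every dyadic cube of side }h\ge h_0\text{ contains between }cmh^d\text{ and }Cmh^d\text{ inputs}.\tag{5}
$$

We always include this event.

**Lemma 1.** *(a) If $\mathcal U$ is a finite dimensional space of continuous functions on a closed cube $Q$, then $\sup_Q\phi(u)\le C_{\mathcal U}\operatorname{av}_Q\phi(u)$ for all $u\in\mathcal U$.*

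*(b) For every box $Q$ and $P\in\mathcal P_L$, we have $\inf_{g\in\mathcal P_L}\operatorname{av}_Q(f-g)^2\lesssim\operatorname{av}_Q\phi(P-f)$. In particular, for every continuous $v$,*

$$
O_Q^2\lesssim\operatorname{av}_{Q^*}\phi(v-f)+\phi(e_Q(v)).\tag{6}
$$

*Proof.* The unit sphere of $\mathcal U$ is equicontinuous. So $|u|\ge\frac12\sup_Q|u|$ on a fixed fraction of $Q$, which gives (a).

In (b), suppose first that $\sup_Q|P|\ge2M+2$. Then $|P-f|\ge1$ on a fixed fraction of $Q$, while the left side is at most $M^2$. Otherwise $|P-f|\le3M+2$, and we take $g=P$. The constants do not depend on the box, by affine invariance. ∎

**Lemma 2.** *Fix $C_0$. W.h.p., for every partition of $X$ into $n$ dyadic cubes of side at least $m^{-C_0}$, every $g$ that belongs to $\mathcal P_L$ on each of them, and $t\in\{0,1\}$,*

$$
|\langle\xi,g-tf\rangle_m|\preceq\sqrt{n/m}\,\|g-tf\|_m,\qquad\|\pi_Mg-f\|_\rho^2\preceq\|g-f\|_m^2+n/m .
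$$

*Proof.* There are polynomially many such cubes $Q$. Given the inputs, choose an empirically orthonormal basis of $(\mathcal P_L+\mathbf Rf)\mathbf 1_Q$ for each $Q$. By Hoeffding's inequality, w.h.p. all basis functions have inner product $O(\sqrt{\log m/m})$ with $\xi$. The Cauchy–Schwarz inequality gives the first claim.

The class $\{(\pi_MP-f)\mathbf 1_Q:P\in\mathcal P_L\}$ is uniformly bounded. Its empirical covering numbers at radius $\delta$ are polynomial in $1/\delta$ [22, Theorems 9.4 and 9.5]. By [22, Theorem 11.2], all its members satisfy $\|u\|_\rho\le2\|u\|_m+\delta$, except with probability $C\delta^{-C}e^{-cm\delta^2}$. Take $\delta^2=C\log m/m$, square, and sum over the partition. ∎

### B. Error decomposition

For the rest of this section $K$ is the Matérn kernel. Fix $L$ so large that $N:=L-\tau+d>d/\min(1,q)$. Define

$$
\|a\|_*^q=m^{(q-1)_+}\sum_i|a_i|^q,\qquad\Lambda=\lambda m^{-(q-1)_+},\qquad\kappa=q\Big(\frac sd+\frac12\Big)>\max(1,q).
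$$

Next define $\chi(a)$ and $V=V(\Lambda)$ by

$$
\chi(a)^\kappa=m^{-sq/d}\|a\|_*^q,\qquad V^{1-\kappa}=m^{sq/d}\Lambda .
$$

One may think of $m\chi(a)$ as the effective number of parameters of $v_a$, and of $V$ as the variance permitted by $\lambda$. The penalty in (1) becomes

$$
\Omega(a)=\Lambda\|a\|_*^q=V(\chi(a)/V)^\kappa,\qquad\text{so that}\quad\chi(a)\le\Omega(a)+V.\tag{7}
$$

For $0<r<\tau$, put $p=p_q(r)$, $\beta=\frac{2r}{2r+d}$ and $\alpha=\alpha(r)=\frac{2r}{2r+q(s-r)}$. The function $\alpha(r)$ is increasing, and direct computation gives

$$
p=\alpha q+2(1-\alpha),\qquad rp=\alpha sq,\qquad\frac1p<\frac12+\frac rd,\qquad\alpha\Big(1+\frac{d(1-q)_+}{2\tau}\Big)<1.\tag{8}
$$

The value of $\lambda$ in Theorem 1(i) gives $\Lambda^\alpha=V=m^{-\beta}$. Since $V$ decreases in $\Lambda$, it follows that for all $\Lambda$ and $a$,

$$
m^{-\beta}\le\Lambda^\alpha+V,\qquad(m^\beta\chi(a))^\kappa=m^{-\beta(1/\alpha-1)}\|a\|_*^q.\tag{9}
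$$

A minimizer $a$ of (1) satisfies $\|v_a\|_m\le2M$, by comparison with zero. For every $b$ it also satisfies

$$
\|v_a-f\|_m^2+\Omega(a)\le\big\{\|v_b-f\|_m^2+\Omega(b)\big\}+2\langle\xi,v_a-f\rangle_m-2\langle\xi,v_b-f\rangle_m.\tag{10}
$$

The term in braces combines the approximation and hypothesis errors. The other terms form the sample error.

### C. Approximation and hypothesis error estimation

The kernel is smooth away from the origin. The series expansion of the modified Bessel function shows that near the origin

$$
K(x)=F_0(x)+|x|^{\tau-d}(\log|x|)^\iota F_1(x),\tag{11}
$$

where $F_0,F_1$ are smooth. Here $\iota=1$ if $\tau-d$ is an even integer, and $\iota=0$ otherwise. Distances below are taken on the torus.

**Lemma 3.** *If $Q$ has side $h$ and center $x_Q$, then*

$$
e_Q(K(\cdot-u))\lesssim h^{\tau-d}(1+|u-x_Q|/h)^{-N}.\tag{12}
$$

*On the event (5), for all $a$ and all dyadic $h$,*

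$$
[e_Q(v_a)^q]_h\preceq\|a\|_*^q\,h^{sq}\max\{1,(mh^d)^{-1}\}^{(q-1)_+}.\tag{13}
$$

*Proof.* By (11), the derivatives of $K$ of order $L$ are $O(|x|^{\tau-d-L})$. Taylor's formula then gives (12) when $|u-x_Q|\ge Ch$.

Otherwise, expand the smooth part of (11) and bound the rest by $Ch^{\tau-d}$. When $\iota=1$, first write $\log|x|=\log h+\log(|x|/h)$. The term $|x|^{\tau-d}F_1(x)\log h$ is then smooth, with Taylor remainder $O(h^L|\log h|)$.

For $q\le1$, (13) follows from (12) and the subadditivity of $t^q$. For $q>1$, let $A_Q=\sum_{x_i\in Q}|a_i|$. Each cube contains $O(mh^d+\log m)$ inputs. Young's convolution inequality and Hölder's inequality give

$$
\sum_Qe_Q(v_a)^q\lesssim h^{(\tau-d)q}\sum_QA_Q^q\lesssim h^{(\tau-d)q}(mh^d+\log m)^{q-1}\sum_i|a_i|^q .
$$

Multiplying by $h^d$ yields (13). ∎

For a wavelet of level $j$ located at $x_I$, put $W_I(x)=(1+2^j|x-x_I|)^{-N}$. Then $|\psi_I|\lesssim W_I$, and $\psi_I=K*\mu_I$ with $|\mu_I|\lesssim2^{j\tau}W_I$. Indeed, $\mu_I=(1-\Delta)^{\tau/2}\psi_I$, and the mother wavelets have smooth Fourier transforms with compact support away from zero. Let $h_1=C_1h_0$, where $C_1$ is a large power of two.

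**Lemma 4.** *Assume (5). Let $h_1\le h\le2^{-j}$ be dyadic, with $h=h_1$ if $q>1$. For the wavelets of level $j$ there are vectors $b_I$, not depending on the outputs, such that*

$$
|\psi_I-v_{b_I}|\lesssim(2^jh)^\tau W_I .
$$

*Moreover, if $S$ consists of $\nu2^{jd}$ indices of this level and $|t_I|\le t$, then*

$$
\Big\|\sum_{I\in S}t_Ib_I\Big\|_*^q\preceq\nu t^q2^{jsq}(2^jh)^{-d(1-q)_+}.
$$

*Proof.* In each cube $Q$ of side $h$, choose $L^d$ inputs within distance $\sqrt d\,h_0$ of the points of an equally spaced interior tensor grid. Let $w_i$ be their Lagrange polynomials, of degree less than $L$ in each variable. If $C_1$ is large, these exist and are uniformly bounded on $Q$.

Set $(b_I)_i=\int_Q\mu_Iw_i$ for the chosen inputs, and zero for the others. For $u\in Q$, polynomial reproduction and (12) give

$$
\Big|K(x-u)-\sum_iw_i(u)K(x-x_i)\Big|\lesssim h^{\tau-d}(1+|x-u|/h)^{-N}.
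$$

Integrate this against $|\mu_I(u)|$. Since $h\le2^{-j}$ and $N>d$, the convolution of $W_I$ with $h^{-d}(1+|\cdot|/h)^{-N}$ is at most $CW_I$. This proves the first claim.

The function $W=\sum_{I\in S}W_I$ is bounded, and it varies by at most a constant factor on each $Q$. Also $\int W^q\lesssim\nu$, because $N\min(1,q)>d$. Hence the $q$th powers of the entries of $\sum t_Ib_I$ sum to at most $C\nu t^q2^{j\tau q}h^{d(q-1)}$. For $q\le1$ this is the second claim. For $q>1$, use $mh_1^d\lesssim\log m$. ∎

**Proposition 1.** *Let $0<r<\tau$ and $f\in B^r_{p_q(r)}$. W.h.p., for every $\Lambda>0$ there is a vector $b$ with*

$$
\|v_b-f\|_m^2+\Omega(b)\preceq\Lambda^\alpha+V .
$$

*Proof.* If $\Lambda\notin[m^{-sq/d},1]$, the right side is at least $1$ and $b=0$ works. It therefore suffices to treat the $O(\log m)$ dyadic values of $\Lambda$ in this interval.

Put $\bar p=\min(p,2)$. By (4), the part of $f$ at level $j$ has squared $L^2$ norm $O(2^{-jr\bar p})$. This uses $|c_I|\le C$ if $p\le2$, and Jensen's inequality otherwise. By (8), $h_1^{r\bar p}\preceq m^{-\beta}$. Discarding the levels with $2^{-j}<h_1$ and the coefficients with $|c_I|\le1/m$ thus costs a squared error $\preceq m^{-\beta}$.

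Divide the remaining terms into $O(\log^2m)$ groups, according to the level $j$ and the dyadic size $t/2<|c_I|\le t$. For a group with $\nu2^{jd}$ members put $\omega=\Lambda2^{jsq}t^{q-2}$. By (4) and (8),

$$
\nu t^2\omega^\alpha=\nu t^p2^{jrp}\Lambda^\alpha\lesssim\Lambda^\alpha .
$$

If $\omega\ge1$, discard the group. The squared error is at most $\nu t^2\lesssim\Lambda^\alpha$.

If $\omega<1$, apply Lemma 4. Take $h=h_1$ when $q>1$, and $h\asymp\max\{h_1,2^{-j}\omega^{\alpha/(2\tau)}\}$ when $q\le1$. By the last inequality in (8), the penalty of the group is

$$
\preceq\nu t^2\omega^{1-\alpha d(1-q)_+/(2\tau)}\le\nu t^2\omega^\alpha\lesssim\Lambda^\alpha.
$$

Its error is bounded pointwise by the deterministic function $Ct(2^jh)^\tau\sum_IW_I$. The squared $L^2$ norm of this function is

$$
\lesssim\nu t^2\big(\omega^\alpha+(2^jh_1)^{2\tau}\big)\lesssim\Lambda^\alpha+h_1^{r\bar p}.
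$$

Summing over the groups gives $b$ with $\Omega(b)\preceq\Lambda^\alpha$ and $|v_b-f|\le F_\Lambda$, where $F_\Lambda$ is deterministic and $\|F_\Lambda\|_2^2\preceq\Lambda^\alpha+m^{-\beta}$. By Markov's inequality, w.h.p. $\|F_\Lambda\|_m^2\le(\log m)^2\|F_\Lambda\|_2^2$ for all our values of $\Lambda$. Now use (9). ∎

### D. Sample error estimation

**Proposition 2.** *There is $\ell_m=C(\log m)^C$ such that, w.h.p., for all $a\in\mathbf R^m$,*

$$
|\langle\xi,v_a-f\rangle_m|\le\tfrac14\|v_a-f\|_m^2+\ell_m(\chi(a)+1/m),
$$

$$
\|\pi_Mv_a-f\|_\rho^2\le\ell_m\big(\|v_a-f\|_m^2+\chi(a)+1/m\big).
$$

*Proof.* Both claims are immediate if $\chi(a)\ge1$. They follow from Lemma 2 if $a=0$. So assume $0<\chi(a)<1$.

For $1\le k\le m$ put $t_k=\|a\|_*k^{-s/d}$. Starting from $X$, subdivide a dyadic cube whenever $e_Q(v_a)>t_k$. There are $O(k)$ dyadic cubes whose side $h$ satisfies $kh^d>1$. For a side with $kh^d\le1$, (13) shows that the number of subdivided cubes is

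$$
\preceq h^{-d}(kh^d)^{sq/d-(q-1)_+}=k(kh^d)^{q(\tau-d)/d}.
$$

The process therefore ends with $\preceq k$ cubes, all of side at least $m^{-C_0}$. It yields a piecewise polynomial $P_k$ with $|v_a-P_k|\le t_k$. The partitions become finer as $k$ grows.

Now take $k=\max(1,m\chi(a))$, so that $t_k\le\sqrt{k/m}$. Lemma 2 applied to $P_k$ gives the second claim. It also gives

$$
|\langle\xi,P_k-f\rangle_m|\preceq\sqrt{k/m}\,\|v_a-f\|_m+k/m .
$$

It remains to treat $v_a-P_k$. Write it as the sum of the successive differences of $P_k,P_{2k},P_{4k},\dots,P_m,v_a$. By Lemma 2, the difference starting at $P_l$ has inner product $\preceq\sqrt{l/m}\,t_l$ with $\xi$. For the last difference the same bound follows from $|\xi_i|\le2M$. Since $s>d/2$, each of these $O(\log m)$ bounds is at most $\sqrt{k/m}\,t_k\le k/m$. ∎

**Proposition 3.** *Let $0<r<\tau$ and $f\in B^r_{p_q(r)}$. W.h.p., for all $\lambda>0$ and all minimizers $a$ of (1),*

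$$
\|\pi_Mv_a-f\|_\rho^2+\Omega(a)\preceq\Lambda^\alpha+V.
$$

*Proof.* Insert Propositions 1 and 2 into (10). Since $\kappa>1$, (7) and Young's inequality give $2\ell_m\chi\le\frac12\Omega+C\ell_m^{\kappa/(\kappa-1)}V$, for both $a$ and $b$. Also $1/m\le\Lambda^\alpha+V$ by (9). Hence $\|v_a-f\|_m^2+\Omega(a)\preceq\Lambda^\alpha+V$. The second part of Proposition 2 and (7) finish the proof. ∎

### E. Estimation of the error from below

We first show that a small generalization error forces a small error at the inputs. Part (b) of the next proposition is needed for values of $\lambda$ near interpolation.

**Proposition 4.** *(a) Let $\kappa'=\kappa\min(1,2/q)>1$. W.h.p., $D_m(v_a)\preceq D(v_a)+\chi(a)^{\kappa'}$ for all $a$.*

*(b) Fix $A>0$ and $0<\varepsilon<1/d$. Put $T=m^\varepsilon$, and let $h$ be the largest dyadic number not exceeding $m^{-1/d}T^{-2}$. If $L$ is large enough in terms of $A$ and $\varepsilon$, then w.h.p., for all $a$ with $\sum|a_i|\le m^A$,*

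$$
[O_Q^2]_h\lesssim D(v_a)+m^{-2},\qquad D_m(v_a)\preceq T^{2d}D(v_a)+T^{-d}.
$$

*(c) There is a constant $A$ such that, w.h.p., every minimizer of (1), for every $\lambda>0$, satisfies $\sum|a_i|\le m^A$.*

*Proof.* Write $v=v_a$.

(a) Let $g=g_{h_0}$, and let $R_Q$ be the right side of (6). Then $\operatorname{av}_Q(f-g)^2\lesssim R_Q$. Replacing $v$ by its best polynomial approximation on $Q^*$ and using Lemma 1(a) gives $\sup_Q\phi(v-g)\lesssim R_Q$.

By Markov's inequality, w.h.p. $\|f-g\|_m^2\le\log m\,\|f-g\|_2^2$. Together with (5), this yields

$$
D_m(v)\preceq[R_Q]_{h_0}\lesssim D(v)+[e_Q(v)^q]_{h_0}^{\min(1,2/q)} .
$$

By (13), $[e_Q(v)^q]_{h_0}\preceq\chi(a)^\kappa$.

(b) Call a cube of side $h$ *free* if no input lies within distance $Th$ of its center. A given cube fails to be free with probability $O(T^{-d})$. The numbers $O_Q$ are deterministic, so by Markov's inequality the free cubes w.h.p. carry at least half of $\sum_QO_Q^2$. On a free cube, (12) gives $e_Q(v)\le Cm^AT^{-N}\le1/m$ for large $L$. The first claim follows from (6).

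Call $x_i$ *isolated* if no other input lies within distance $2Th$ of it. W.h.p. the fraction of inputs that are not isolated is at most $T^{-d}\log m$. Let $Q_i$ be the cube of side $h$ containing $x_i$. Let

$$
\mathcal U=\mathcal P_L+|x|^{\tau-d}\mathcal P_L+|x|^{\tau-d}\log|x|\,\mathcal P_L .
$$

This is a finite dimensional space of continuous functions, invariant under dilations and coordinate reflections.

If $x_i$ is isolated, then on $Q_i$ we have $v-g_h=u(\cdot-x_i)+O(1/m)$ for some $u\in\mathcal U$. This follows from (12) for the terms with other centers. For the term centered at $x_i$ it follows from (11) and Taylor's formula, with error $O(m^Ah^L)$.

The cube $Q_i$ contains a cube of side $h/2$ with a vertex at $x_i$. Rescale that cube to $[0,1]^d$ and apply Lemma 1(a). We get

$$
\phi\big((v-g_h)(x_i)\big)\lesssim\operatorname{av}_{Q_i}\phi(v-f)+O_{Q_i}^2+m^{-2}.
$$

Distinct isolated inputs lie in distinct cubes. Therefore

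$$
D_m(v)\lesssim\frac{D(v)}{mh^d}+\frac1m\sum_i\big(O_{Q_i}^2+(f-g_h)^2(x_i)\big)+T^{-d}\log m .
$$

The middle term does not depend on $a$ and has expectation $O([O_Q^2]_h)$. Markov's inequality and the first claim give the second claim.

(c) W.h.p. the inputs are $m^{-3/d}$-separated. The reproducing kernel Hilbert space $\mathcal H$ of $K$ is a Sobolev space. So there are bump functions $\varphi_i$ with $\varphi_i(x_k)=\delta_{ik}$ and $\|\varphi_i\|_{\mathcal H}\le m^C$. Then

$$
a_i^2=\langle v,\varphi_i\rangle_{\mathcal H}^2\le m^{2C}\sum_ka_kv(x_k)\le2Mm^{2C+1}\max_k|a_k|,
$$

which bounds $\max_k|a_k|$ by a power of $m$. ∎

Next we construct a direction of small penalty that is correlated with the noise.

**Proposition 5.** *Fix $0<\varepsilon<1/2$. W.h.p., for every $k=2^{jd}\in[m^\varepsilon,m^{1-\varepsilon}]$ there is a vector $b$ with*

$$
\sup_X|v_b|\lesssim1,\qquad\|b\|_*\preceq k^{s/d},\qquad\langle\xi,v_b\rangle_m\gtrsim\sqrt{k/m}.
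$$

*Proof.* Apply Lemma 4 at level $j$. Take $h=h_1$ if $q>1$, and $h=c2^{-j}$ with a small dyadic constant $c$ otherwise. Put

$$
b=\sum_I\operatorname{sgn}\big(\langle\xi,v_{b_I}\rangle_m\big)\,b_I.
$$

The first two claims follow from Lemma 4, which also gives $\sum_I|v_{b_I}|\le C$.

Each $|\psi_I|$, and hence each $|v_{b_I}|$, is bounded below on a dyadic cube of side comparable to $2^{-j}$. By (5), $\|v_{b_I}\|_m^2\gtrsim1/k$.

Condition on the inputs and put $Z_I=\langle\xi,v_{b_I}\rangle_m$. The noise is bounded and has variance at least $c_0$, so $\mathbf EZ_I^2\gtrsim1/(km)$ and $\mathbf EZ_I^4\lesssim(\mathbf EZ_I^2)^2$. Hölder's inequality gives $\mathbf E|Z_I|\gtrsim(km)^{-1/2}$.

Thus $\langle\xi,v_b\rangle_m=\sum_I|Z_I|$ has mean $\gtrsim\sqrt{k/m}$. Changing one $\xi_i$ changes this sum by $O(1/m)$. By the bounded differences inequality, it falls below half its mean with probability at most $e^{-c'k}$. A union bound over $j$ finishes the proof. ∎

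### F. Learning rate analysis

*Proof of Theorem 1.* Part (i) is Proposition 3 with $\Lambda^\alpha=V=m^{-\beta}$.

For (ii) we use Propositions 4 and 5 for all small rational $\varepsilon$. We also use Proposition 3 for all rational $r'<\tau$ such that $f\in B^{r'}_{p_q(r')}$. These are countably many statements, each holding w.h.p. By diagonalization, there are events of probability tending to one on which each statement holds for all large $m$.

By hypothesis, these events meet $\{e_m(q)\le m^{-\beta}\}$ for all large $m$. For each such $m$, fix a sample in the intersection, a value of $\lambda$, and a minimizer $a=a^{(m)}$ with

$$
D(v_a)\lesssim m^{-\beta}.\tag{14}
$$

The rest of the argument is deterministic. Put

$$
\zeta=\max\Big\{0,\ \limsup_m\frac{\log\|a^{(m)}\|_*^q}{\log m}\Big\},\qquad\alpha_1=\frac\beta{\beta+\zeta},\qquad p_1=\alpha_1q+2(1-\alpha_1).
$$

By Proposition 4(c), $\zeta$ is finite.

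*Step 1: an initial amount of smoothness.* As $m$ varies, the scale $h$ in Proposition 4(b) takes every small dyadic value. So (14) and (3) show that $f\in B_2^{r'}$ for $2r'=\beta/(1/d+2\varepsilon)$. Let $\varepsilon\to0$ and apply (3) with our fixed $L$. We obtain

$$
[O_Q^2]_h\le h^{d\beta-o(1)}\qquad(h\to0).\tag{15}
$$

*Step 2: $f\in B^{r'}_{p_q(r')}$ whenever $r'<\tau$ and $\alpha(r')<\alpha_1$.* Let $\nu_h(t)$ be the fraction of cubes of side $h$ with $O_Q>t$. By (6), (13) and (14), for every $m\ge h^{-d}$,

$$
\nu_h(t)\lesssim t^{-2}m^{-\beta}+t^{-q}m^{\zeta+o(1)}h^{sq}.
$$

For $h^s\le t\le M$, define $n$ by $n^{-(\beta+\zeta)}=h^{sq}t^{2-q}$. Note that $n\le h^{-C}$. If $n\ge h^{-d}$, take $m=\lceil n\rceil$ above. If $n<h^{-d}$, use (15) and Chebyshev's inequality instead. In both cases, uniformly in $t$,

$$
\nu_h(t)\le h^{-o(1)}t^{-2}n^{-\beta}=h^{\alpha_1sq-o(1)}t^{-p_1}.
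$$

We have $O_Q\le M$ and $h^{sp_1}\le h^{\alpha_1sq}$. Summing over dyadic $t$ therefore gives $[O_Q^{p_1}]_h\le h^{\alpha_1sq-o(1)}$.

Let $\vartheta=\alpha(r')/\alpha_1<1$ and $p'=p_q(r')$. By (8), $p'=\vartheta p_1+2(1-\vartheta)$. Hölder's inequality gives

$$
[O_Q^{p'}]_h\le[O_Q^{p_1}]_h^{\vartheta}\,[O_Q^2]_h^{1-\vartheta}\lesssim h^{\alpha(r')sq}=h^{r'p'},
$$

where (15) absorbs the factor $h^{-o(1)}$. The claim follows from (3).

If $\alpha_1\ge\alpha=\alpha(r)$, Step 2 proves (ii). Suppose then that $\alpha_1<\alpha$. We derive a contradiction along a subsequence on which $\|a\|_*^q=m^{\zeta+o(1)}$. Write $\chi=\chi(a)$. Since $\zeta=\beta(1/\alpha_1-1)$, (9) gives $\eta>0$ with

$$
\chi\ge m^{-\beta+\eta}.\tag{16}
$$

*Step 3: such large coefficients require a weak penalty.* By Step 2, Proposition 3 applies with values $\alpha'=\alpha(r')$ arbitrarily close to $\alpha_1$ from below. Substitute $\Lambda=\Omega(a)/\|a\|_*^q$ in the bound $\Omega(a)\preceq\Lambda^{\alpha'}+V$. This gives

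$$
\Omega(a)\preceq\|a\|_*^{-q\alpha'/(1-\alpha')}+V .
$$

Since $\zeta\alpha_1/(1-\alpha_1)=\beta$, it follows that $\Omega(a)\le m^{o(1)}(m^{-\beta}+V)$. Combining this with (7) and (16), we get

$$
\chi\le m^{o(1)}V,\qquad\Omega(a)\le m^{o(1)}V.\tag{17}
$$

*Step 4: a weak penalty forces the estimator to fit noise.* Fix a small rational $\varepsilon>0$. Choose $k=2^{jd}\in[m^\varepsilon,m^{1-\varepsilon}]$ such that

$$
z:=k/m\asymp m^{-\varepsilon}\min(\chi,1).
$$

This is possible by (16), since $\beta<1$. Take $b$ from Proposition 5 and $t=c_1\sqrt z$, with a small constant $c_1$. Then $\chi(tb)\preceq z$.

Put $\Gamma=\Omega(a+tb)-\Omega(a)$. For $q\le1$ we have $\Gamma\le\Omega(tb)$. For $q>1$ we have $\Gamma\lesssim\Omega(tb)+\Omega(a)^{1-1/q}\Omega(tb)^{1/q}$. By (17), $z/V\le m^{-\varepsilon+o(1)}$. In both cases, therefore,

$$
\Gamma\le m^{o(1)}V(z/V)^{\kappa/\max(1,q)}=o(z).
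$$

The minimality of $a$ gives

$$
2t\langle\xi,v_b\rangle_m-t^2\|v_b\|_m^2\le2t\langle v_a-f,v_b\rangle_m+\Gamma .
$$

If $c_1$ is small, the left side is $\gtrsim z$. On the right, use $|u|\le\phi(u)^{1/2}(1+|u|)$ and $\|v_a-f\|_m\le3M$ to get $|\langle v_a-f,v_b\rangle_m|\lesssim D_m(v_a)^{1/2}$. Hence $D_m(v_a)\gtrsim z$. Since $\varepsilon$ is arbitrary,

$$
D_m(v_a)\ge m^{-o(1)}\min(\chi,1).\tag{18}
$$

*Step 5: the contradiction.* Proposition 4(b) with a small $\varepsilon$, together with (14), shows that $D_m(v_a)$ is bounded by a negative power of $m$. By (18), so is $\chi$. Proposition 4(a), (14) and (18) now give

$$
\chi\le m^{o(1)}(m^{-\beta}+\chi^{\kappa'}).
$$

Since $\kappa'>1$, this implies $\chi\le m^{-\beta+o(1)}$, contrary to (16). This proves (ii). The formula for $\beta_q(\rho)$ follows from (i) and (ii). ∎

## IV. PROOF OF THEOREM 2

Now $X=[0,1]^d$. Let $v$ be a Gaussian expansion of width $\sigma$ with $\sum|a_k|\le m^A$. Let $P$ be its Taylor polynomial in $\mathcal P_L$ at the center of a cube $Q$ of side $h$. Then

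$$
h^{|\mathbf l|}\,|\partial^{\mathbf l}(v-P)|\lesssim m^A(h/\sigma)^L\quad\text{on }Q^*,\qquad|\mathbf l|<L.\tag{19}
$$

If $h\lesssim m^{-\varepsilon}\sigma$ and $L$ is large, the left side is at most $1/m$. Below, $L$ is always chosen large in terms of $A$ and $\varepsilon$.

### A. The cost of a small width

The idea is that (2) prevents an expansion from overshooting the data locally. In a region where the noise happens to oppose the signal, the expansion must follow the noise.

**Proposition 6.** *Suppose that $\|f\|_2>0$. Fix $0<\varepsilon<1/(3d)$, and let $T$ be the power of two in $[m^\varepsilon,2m^\varepsilon)$. W.h.p., every shrinking expansion of width $\sigma\le T^{-3}$ satisfies*

$$
D(v)\gtrsim\min\{1,\ T^{-5d}\sigma^{-d}/m\}.
$$

*Proof.* If $\sigma\le m^{-1/d}/T$, then $|v|\le1/m$ outside $m$ balls of radius $C\sigma\sqrt{\log m}$. Their total volume tends to zero, so $D(v)\gtrsim1$.

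Otherwise choose a dyadic $\sigma_0$ with $\sigma_0\le\sigma<2\sigma_0$. Only $O(\log m)$ values of $\sigma_0$ occur. Put

$$
h=\sigma_0/T,\qquad H=\sigma_0T^2,\qquad n=mH^d,\qquad g=g_h .
$$

Then $H\le1/T$ and $T\lesssim n\le m$.

Fix a smooth function $w$ with compact support in $(0,1)^d$ and $0\le w\le1$. Choose it equal to $1$ outside a subset of the unit cube of measure at most $\|f\|_2^2/(2M^2)$. For each dyadic cube $R$ of side $H$, let $w_R$ be $w$ rescaled to $R$.

*Step 1: cubes on which the noise opposes the signal.* Call $R$ *adverse* if the following three conditions hold. Derivatives of $g$ are taken piecewise.

1. $\sum_i\xi_i(w_Rf)(x_i)\le-c_2\sqrt n$.
2. $\big|\sum_i\xi_i\,(H^{|\mathbf k|}\partial^{\mathbf k}w_R\cdot h^{|\mathbf l|}\partial^{\mathbf l}g)(x_i)\big|\le\sqrt{Tn}$ whenever $|\mathbf k|,|\mathbf l|<L$.
3. $\sum_{x_i\in R}|f-g|(x_i)\le Tn\operatorname{av}_R|f-g|$.

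We claim that, for a small constant $c_2>0$, w.h.p. a fixed positive fraction of the cubes are adverse, for every $\sigma_0$.

Since $\sum_R\int(w_Rf)^2\ge\|f\|_2^2/2$, a fixed fraction of the cubes satisfy $\operatorname{av}_R(w_Rf)^2\ge\|f\|_2^2/4$. For each of them, Chebyshev's inequality gives $\sum_i(w_Rf)^2(x_i)\ge cn$, except with probability $O(1/n)$. Conditions 2 and 3 each fail with probability $O(1/T)$, by Chebyshev's and Markov's inequalities. Thus, except with probability $O(T^{-1/2})$, these failures affect at most a fraction $T^{-1/2}$ of the cubes.

Given the inputs, the sums in condition 1 are independent for different $R$. Whenever $\sum_i(w_Rf)^2(x_i)\ge cn$, the Berry–Esseen theorem shows that condition 1 has probability at least $1/4$. There are $\gtrsim H^{-d}\ge T$ such cubes. Hoeffding's inequality and a union bound over $\sigma_0$ prove the claim.

*Step 2: local uniform bounds.* Let $R$ be adverse, and put

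$$
\eta^2=T^{3d}\big(\operatorname{av}_R\phi(v-f)+m^{-2}\big).
$$

We will show that $\eta\gtrsim n^{-1/2}$. We may assume that $\eta$ is below a small constant.

On each of the $T^{3d}$ cubes $Q\subset R$ of side $h$, let $P$ be as in (19). By Lemma 1(b),

$$
\operatorname{av}_Q(f-g)^2\lesssim\operatorname{av}_Q\phi(v-f)+m^{-2}\le\eta^2.
$$

By Lemma 1(a), $\sup_Q\phi(P-g)\lesssim\eta^2$, so $|P-g|\lesssim\eta$ on $Q$. Equivalence of norms on $\mathcal P_L$ and (19) give the first bound in

$$
h^{|\mathbf l|}|\partial^{\mathbf l}(v-g)|\lesssim\eta\ \text{ on }R\quad(|\mathbf l|<L),\qquad\sum_{x_i\in R}|f-g|(x_i)\lesssim n\eta .\tag{20}
$$

For the second bound, averaging over $Q$ gives $\operatorname{av}_R(f-g)^2\lesssim T^{-3d}\eta^2$, and we apply condition 3.

*Step 3: localizing condition (2).* Put $v_R=\sum_ka_kw_R(u_k)G_\sigma(\cdot-u_k)$. Since $w_R\ge0$, (2) implies

$$
\sum_i(y_i-v(x_i))\,v_R(x_i)\ge0.\tag{21}
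$$

Expand $w_R(u_k)$ about $x$ by Taylor's formula. After multiplication by $G_\sigma(x-u_k)$, the remainder is $O((\sigma/H)^L)$. Writing monomials in terms of Hermite polynomials gives

$$
(u-x)^{\mathbf k}G_\sigma(x-u)=\sum_{\mathbf l\le\mathbf k}c_{\mathbf k\mathbf l}\,\sigma^{|\mathbf k|+|\mathbf l|}\,\partial_x^{\mathbf l}G_\sigma(x-u).
$$

Consequently $v_R=\mathcal Tv+O(m^AT^{-2L})$ uniformly, where

$$
\mathcal Tv=w_Rv+\sum_{0<|\mathbf k|<L}\ \sum_{\mathbf l\le\mathbf k}\gamma_{\mathbf k\mathbf l}\,(H^{|\mathbf k|}\partial^{\mathbf k}w_R)(h^{|\mathbf l|}\partial^{\mathbf l}v).
$$

The numbers $\gamma_{\mathbf k\mathbf l}$ satisfy $|\gamma_{\mathbf k\mathbf l}|\lesssim(\sigma/H)^{|\mathbf k|}(\sigma/h)^{|\mathbf l|}\lesssim1/T$.

For large $L$, replacing $v_R$ by $\mathcal Tv$ changes the sum in (21) by at most $1$. The function $\mathcal Tv$ vanishes outside $R$. On $R$ we have $|\mathcal Tg|\lesssim1$ and, by (20), $|\mathcal Tv-\mathcal Tg|\lesssim\eta$.

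Write $y_i-v(x_i)=\xi_i+(f-g)(x_i)+(g-v)(x_i)$. Using (5), (20) and conditions 1 and 2, we find

$$
-1\le\sum_i\xi_i\,\mathcal Tg(x_i)+Cn\eta\le-c_2\sqrt n+C\sqrt{n/T}+C'n\eta .
$$

Hence $\eta^2\gtrsim1/n$. Since $T^{3d}m^{-2}=o(1/n)$, this gives $\operatorname{av}_R\phi(v-f)\gtrsim T^{-3d}/n$. Summing over the adverse cubes yields $D(v)\gtrsim T^{-3d}/n\gtrsim T^{-5d}\sigma^{-d}/m$. ∎

### B. Learning rate analysis

*Proof of Theorem 2.* Put $\beta=2r/(2r+d)$. A minimizer of (1) satisfies $\lambda\sum|a_i|^q\le M^2$. For admissible $\lambda$ it is therefore a shrinking expansion, with a suitable $A$.

(i) Extend $f$ to $F\in B^r_{2,\infty}(\mathbf R^d)$ [23]. Obtain $g$ by restricting the Fourier transform of $F$ to frequencies of size at most $1/\sigma$. Then $\|F-g\|_2\lesssim\sigma^r$. The norm of $g$ in the reproducing kernel Hilbert space of $G_\sigma$ satisfies $\|g\|_\sigma^2\lesssim\sigma^{-d}$.

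Let $\mathbf G$ be the Gram matrix and $b=(I+\mathbf G)^{-1}\mathbf y$. Then $v_b$ minimizes $\|v-y\|_m^2+\|v\|_\sigma^2/m$ over that Hilbert space. Moreover $|b_i|\le M\sqrt m$, so $\lambda\sum|b_i|^q\le M^q/m$. Compare $v=f_{\mathbf z,\lambda,q}$ with $v_b$, and $v_b$ with $g$. This gives

$$
\|v-f\|_m^2\le2\langle\xi,v-f\rangle_m+\|g-f\|_m^2-2\langle\xi,g-f\rangle_m+Cm^{-\beta}.
$$

By Markov's inequality, the two terms containing $g$ are w.h.p. $\preceq m^{-\beta}$.

Fix $\varepsilon'>0$. By (19), $v$ is within $1/m$ of a piecewise polynomial on $O(\sigma^{-d}m^{d\varepsilon'})$ dyadic cubes. The first part of Lemma 2 now gives $\|v-f\|_m^2\preceq m^{-\beta+d\varepsilon'}$. The second part gives the same bound for $\|\pi_Mv-f\|_\rho^2$. Choosing $\varepsilon'<\varepsilon/d$ proves (i).

(ii) We may assume $\|f\|_2>0$. Fix a small $\varepsilon>0$. For every large $m$ there are a sample for which the conclusion of Proposition 6 holds and a shrinking expansion $v$ with $D(v)\lesssim m^{-\beta}$. The width of this expansion must satisfy

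$$
\sigma\gtrsim m^{-\frac1{2r+d}-5\varepsilon}.
$$

Let $h$ be the largest dyadic number not exceeding $m^{-\frac1{2r+d}-6\varepsilon}$. By (19), $e_Q(v)\le1/m$ on all cubes of side $h$. So (6) gives $[O_Q^2]_h\lesssim m^{-\beta}$.

As $m$ varies, $h$ takes every small dyadic value. By (3), $f\in B^{r'}_2$ with

$$
r'=\frac r{1+6\varepsilon(2r+d)}.
$$

Letting $\varepsilon\to0$ proves (ii). The formula for $\beta_q(\rho)$ follows from (i) and (ii). ∎

## REFERENCES

[1] Q. Wu and D.-X. Zhou, Learning with sample dependent hypothesis spaces, *Comput. Math. Appl.* 56 (2008).

[2] S. Lin, J. Zeng, J. Fang and Z. Xu, Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel, *Neural Comput.* 26 (2014); corrected version arXiv:1312.5465.

[3] I. Steinwart, D. Hush and C. Scovel, Optimal rates for regularized least squares regression, *COLT* (2009).

[4] S. Lin, C. Xu, J. Zeng and J. Fang, Does generalization performance of $l^q$ regularization learning depend on $q$? A negative example, arXiv:1307.6616.

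[5] S. Lin, Nonparametric regression using needlet kernels for spherical data, arXiv:1502.04168.

[6] L. Shi, Y. Feng and D.-X. Zhou, Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces, *Appl. Comput. Harmon. Anal.* 31 (2011).

[7] L. Shi, X. Huang, Y. Feng and J. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, *J. Mach. Learn. Res.* 20(161) (2019).

[8] T. Wang, G. Song and H. Zhang, Reproducing kernel (quasi-)Banach spaces with the $\ell^p$ coefficient norms, arXiv:2611.08032.

[9] D. Donoho and I. Johnstone, Minimax estimation via wavelet shrinkage, *Ann. Statist.* 26 (1998).

[10] E. Mammen and S. van de Geer, Locally adaptive regression splines, *Ann. Statist.* 25 (1997).

[11] R. DeVore and A. Ron, Approximation using scattered shifts of a multivariate function, *Trans. Amer. Math. Soc.* 362 (2010).

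[12] T. Hangelbroek and A. Ron, Nonlinear approximation using Gaussian kernels, *J. Funct. Anal.* 259 (2010).

[13] A. Cohen, R. DeVore, G. Kerkyacharian and D. Picard, Maximal spaces with given rate of convergence for thresholding algorithms, *Appl. Comput. Harmon. Anal.* 11 (2001).

[14] F. Autin, E. Le Pennec, J.-M. Loubes and V. Rivoirard, Maxisets for model selection, arXiv:0802.4192.

[15] P. Miller and T. Hohage, Maximal spaces for approximation rates in $\ell^1$-regularization, arXiv:2005.14674.

[16] P. Miller, Variational regularization theory based on image space approximation rates, arXiv:2009.00490.

[17] M. Birman and M. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.* 73 (1967).

[18] P. Bellec, Optimistic lower bounds for convex regularized least-squares, arXiv:1703.01332.

[19] M. Eberts and I. Steinwart, Optimal learning rates for least squares SVMs using Gaussian kernels, *NIPS* (2011).

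[20] H. Triebel, *Theory of Function Spaces II*, Birkhäuser, 1992.

[21] G. Kyriazis, Decomposition systems for function spaces, *Studia Math.* 157 (2003).

[22] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[23] R. DeVore and R. Sharpley, Besov spaces on domains in $\mathbf R^d$, *Trans. Amer. Math. Soc.* 335 (1993).
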